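\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, amsthm, parskip, fullpage, hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sfr}{\mathsf{r}}
\newcommand{\sfd}{\mathsf{d}}

\title{A square-root threshold for the number of ancestors\\ in non-neutral Wright--Fisher models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider haploid Wright--Fisher populations of size $N$ with arbitrary mutation and arbitrary frequency-independent selection, or equivalently sequential Monte Carlo (SMC) algorithms with non-adaptive potentials and kernels and multinomial resampling at every step.
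We show that with high probability the number of ancestors of the population exceeds its neutral value by at most $C\sqrt{N\log N}$ in every past generation, where $C$ is an absolute constant.
No mixing, boundedness or moment condition is needed.
The excess is optimal up to powers of $\log N$, as shown by a time-inhomogeneous model which depends on $N$.
Consequently, neutrality asymptotically maximises the expected number of ancestors $k$ generations back when $k = o(\sqrt{N/\log N})$, and fails to do so by an unbounded factor when $\sqrt{N}(\log N)^{16} \leq k \leq N$.
We also prove a refinement for bounded fitness ratios, and a law of large numbers which describes family trees by branching processes driven by the realised mean fitnesses.
\end{abstract}

\section{Introduction}

Koskela, Jenkins, Johansen and Span\`o \cite{KJJS24} proved that genealogies of finite samples from a non-neutral population converge to the Kingman coalescent after a change of time, provided that mutation is rapid.
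Their article repairs earlier results \cite{KJJS20, BJJK21, BJJK23} which used the random assignment condition, under which offspring are allocated to parents uniformly given the family sizes.
That condition fails when fitness is inherited.
The repair conditions on the types of all individuals, and its hypotheses are verified under a strong mixing condition with a constant $\gamma$.
For multinomial resampling the resulting timescale lies between multiples of $N/\gamma^4$ and $\gamma^4 N$ \cite[Proposition 1]{KJJS24}.
These bounds fall on both sides of the neutral timescale $N$, and both degenerate as mutation becomes slow.
They invite the question of how a genealogy under inherited fitness compares with the neutral one when nothing is assumed about mutation.

The usual expectation is that selection removes ancestors.
In the SMC literature, Jacob, Murray and Rubenthaler \cite[Section 3.1]{JMR15} suggest that constant potentials should give the largest ancestral trees.
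In population genetics, the belief that additive selection shortens genealogies is discussed in \cite{DGP12}.
It has been supported for pairs of individuals in models with two alleles, by an expansion for small selection \cite{DGP12} and by stochastic comparison \cite{Gri18}.

In this article we determine, up to logarithmic factors, by how much selection can increase the number of ancestors in a Wright--Fisher model with frequency-independent fitnesses.
The answer is $\sqrt N$.
Theorem \ref{thm:main} gives the upper bound for every such model, and Theorem \ref{thm:sharp} gives a model, depending on $N$, which attains it up to powers of $\log N$.
A neutral population has about $2N/k$ ancestors $k$ generations back when $1 \ll k \ll N$.
Thus the usual expectation is correct, with the exact leading constant, for lags up to about $\sqrt N$, and is false shortly afterwards.

We consider $N \geq 2$ individuals with types in a Polish space $\calX$, and write $X_j(i)$ for the type of individual $i \in [N] := \{1, \ldots, N\}$ in generation $j$.
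Time runs forwards throughout.
We are given measurable fitnesses, or potentials, $g_j : \calX \to (0, \infty)$ and Markov kernels $M_j$ on $\calX$.
Given the past, the individuals of generation $j+1$ are independent.
Each one chooses parent $i$ with probability proportional to $g_j(X_j(i))$, and then draws its type from $M_j(X_j(i), \cdot)$.
By a \emph{model} we mean a choice of $\calX$, $(g_j)$, $(M_j)$ and a law for $X_0$, all of which may depend on $N$.
Selection is frequency-independent in the sense that each $g_j$ is a deterministic function of the individual's own type.
The product of the mean fitnesses,
\begin{equation*}
Z_j := \prod_{l = 0}^{j - 1} \frac{1}{N} \sum_{i = 1}^N g_l(X_l(i)), \qquad Z_0 := 1,
\end{equation*}
is the usual SMC estimator of the normalising constant.

Run the population until generation $T$, and sample each individual in that generation independently with probability $q \in (0, 1]$.
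For $0 \leq k \leq T$, let $A_k$ be the number of individuals in generation $T - k$ who are ancestors of the sample.
The main case is $q = 1$, when $A_k$ counts the ancestors of the whole population.
Our neutral benchmark is $N u_k$, where
\begin{equation}\label{eq:u}
u_0 := q, \qquad u_{k + 1} := 1 - e^{-u_k}.
\end{equation}
By Lemma \ref{lem:elementary}(ii) in Appendix \ref{app:lemmas},
\begin{equation}\label{eq:u_bounds}
\frac{1}{q} + \frac{k}{2} \leq \frac{1}{u_k} \leq \frac{1}{q} + k.
\end{equation}
In a neutral model, where every $g_j$ is constant, the number $\nu_j$ of descendants of a given individual after $j$ generations satisfies $\bbE[(1 - v)^{\nu_{j+1}} \mid \nu_j] = (1 - v \nu_j / N)^N \leq e^{-v \nu_j}$ for $v \in [0, 1]$.
Iterating this inequality gives
\begin{equation}\label{eq:neutral}
\bbE[A_k] \geq N u_k \quad \text{in a neutral model.}
\end{equation}

Two earlier approaches bound $A_k$ without mixing, and both need bounded fitnesses.
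The ancestral selection graph \cite{KN97} counts potential ancestors, and under weak selection of scaled intensity $\sigma$ it retains of order $\sigma$ lines at all times.
Theorem \ref{thm:bounded} shows that the corresponding term for true ancestors is at most of order $\sqrt{\sigma}$.
In \cite[Section 3]{JMR15} the genealogy is compared with a slowed neutral one, with constants which deteriorate with the fitness ratio.
That comparison uses nothing about the weights beyond a lower bound.
It would therefore apply equally to balancing selection, under which two families can coexist for exponentially long times, and we do not rely on it.
Approximations of genealogies by propagation of chaos \cite{DMM01} have constants which depend on the model.
We know of no earlier comparison with the neutral count which is uniform over all models.

Our proof rests on the observation that families interact only through the sequence $(Z_j)$.
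If that sequence were fixed in advance, the families would behave as independent branching processes, and a convexity argument would show that at most about $N u_k$ of them survive.
It is not fixed, and feedback through it can protect families from extinction.
However, we show that $O(k \log N)$ bits suffice to describe it over $k$ generations, however irregular the fitnesses are, and each bit can protect only a bounded number of families.
The quantities $N / k$ and $k$ balance at $k = \sqrt N$.

Branching approximations for the fate of a lineage go back to Haldane \cite{Hal27}.
Survival probabilities computed from the mean fitness are a standard tool in the physics literature on adaptation \cite{Hal11, NRS14}, and Theorem \ref{thm:trees} gives that approximation an error bound which is uniform over models.
Paying for adaptivity by a union bound over short descriptions is familiar from adaptive data analysis \cite{DFHPRR15}.

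Our results concern the part of the tree which has many lineages, and so they complement the limit theorems for fixed samples in \cite{KJJS24}.
They are specific to multinomial resampling.
Under stratified or systematic resampling with equal weights no lineages merge at all.

Throughout, $C$ denotes an absolute constant whose value may change between occurrences, and constants implied by $O(\cdot)$ are absolute.

\section{A bound for all models}

\begin{thm}\label{thm:main}
For every model, every $N \geq 2$, every $T \geq 1$ and every $q \in (0, 1]$,
\begin{equation*}
\bbP\Big( A_k \leq N u_k + C \sqrt{N \log N} \text{ for all } 1 \leq k \leq T \Big) \geq 1 - N^{-2}.
\end{equation*}
\end{thm}

\begin{rem}
Frequency independence is essential.
Divide the population into $m = \lfloor N / (3 \log N) \rfloor$ inherited colours, and adjust fitnesses in every generation so that all colours have the same total fitness.
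A given colour is then lost with probability at most $N^{-3}$ per generation, so with high probability there are at least $m$ ancestors $N$ generations back.
\end{rem}

\begin{rem}
Take $q = 1$ and sum over lags using \eqref{eq:u_bounds}.
With probability at least $1 - N^{-2}$, the $k$ generations of the ancestral tree preceding generation $T$ contain at most $2 N \log(1 + k / 2) + C k \sqrt{N \log N}$ nodes.
Hence the surviving paths of an SMC algorithm in our class can be stored over a lag of $\sqrt{N \log N}$ using $O(N \log N)$ nodes, with a constant which does not depend on the target.
\end{rem}

\begin{proof}
The proof has four parts.
In Parts 1 and 2 we work on the event that $(Z_j)$ stays close to a prescribed sequence.
Part 1 bounds $A_k$ by the value predicted by a branching process, and Part 2 bounds that prediction by its neutral value.
In Part 3 we count the sequences which have to be considered, and in Part 4 we combine the estimates.

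Since $A_k \leq N$, we may assume that $N$ is large.
Until Part 4 we fix a lag $1 \leq k \leq N$, shift time so that $T = k$, and condition on $X_0$.
We call the individuals of generation 0 \emph{founders}, and the descendants of founder $p$ form \emph{family} $p$.
Let $\nu_j(p)$ be the size of that family in generation $j$, and let $G_j(p)$ be the sum of the fitnesses of its members.

We construct the population as follows.
Each founder $p$ has its own array $\xi^p = (\xi^p_{j, l})$ of independent uniform variables.
To produce generation $j + 1$, first draw $(\nu_{j + 1}(p))_{p \in [N]}$ from the multinomial distribution with $N$ trials and probabilities proportional to $(G_j(p))_{p \in [N]}$.
Then use $\xi^p_{j, l}$ to choose the parent and type of the $l$th child in family $p$, the parent being drawn from that family in proportion to fitness.
This gives the correct law of family trees.
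Its useful feature is that
\begin{equation}\label{eq:private}
G_j(p) \text{ is a function of } \xi^p \text{ and } \nu_1(p), \ldots, \nu_j(p).
\end{equation}

Fix a founder $r$ and a positive sequence $z = (z_0, \ldots, z_k)$ with $z_0 = 1$, which may depend on $\xi^r$.
Fix $\eps \in (0, 1/8]$ with $k \leq \eps N$, and set
\begin{equation*}
\rho_j := Z_j / z_j, \qquad E_j := \{ 1 \leq \rho_l \leq e^{\eps} \text{ for all } l \leq j \}.
\end{equation*}
Parts 1 and 2 will show that, for every $t \geq 1$,
\begin{equation}\label{eq:tube}
\bbP\big( E_k \cap \{ A_k > (1 + C \eps) N u_k + C t / \eps \} \big) \leq e^{-t}.
\end{equation}
In those two parts all probabilities are conditional on $\xi^r$, and sums and products over individuals or families omit family $r$.
We write $\calF_j$ for the history up to generation $j$.
Note that $\rho_{j + 1}$ and $E_{j + 1}$ are $\calF_j$-measurable.

Define functions on $\calX$ by $v_k :\equiv q$ and, for $j < k$,
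\begin{equation*}
w_j(x) := \frac{z_j}{z_{j + 1}} g_j(x) \int M_j(x, \mathrm{d}y) v_{j + 1}(y), \qquad v_j := 1 - e^{-w_j}.
\end{equation*}
Consider one of the $N$ conditionally independent children in generation $j + 1$, and let $X'$ be its type.
Since $\sum_{i = 1}^N g_j(X_j(i)) = N Z_{j + 1} / Z_j$, where this sum includes family $r$, we have for each $p \neq r$
\begin{equation}\label{eq:one_child}
\bbE\big[ \rho_{j + 1} v_{j + 1}(X') \mathbf{1}\{\text{the child is in family } p\} \mid \calF_j \big] = \frac{\rho_j}{N} \sum_{i \text{ in family } p} w_j(X_j(i)).
\end{equation}

\textbf{Part 1.} We first bound $A_k$ in terms of $W := \sum_i v_0(X_0(i))$, which is a constant under our conditioning.

For $p \neq r$, let
\begin{equation*}
S_j(p) := 1 - \prod_{i \text{ in family } p} \big( 1 - v_j(X_j(i)) \big)^{\rho_j}.
\end{equation*}
On $E_{j + 1}$ we have $1 - (1 - v)^{\rho_{j + 1}} \leq \rho_{j + 1} v$ for $v \in [0, 1]$.
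By \eqref{eq:one_child} and independence of the children, $\bbE[S_{j + 1}(p) \mid \calF_j] = 1 - (1 - y / N)^N$ for some $y \in [0, N]$ with $y \leq \rho_j \sum_{i \text{ in family } p} w_j(X_j(i))$.
Lemma \ref{lem:elementary}(i) therefore gives
\begin{equation}\label{eq:S}
\bbE[S_{j + 1}(p) \mid \calF_j] \leq (1 + 1 / N) S_j(p) \quad \text{on } E_{j + 1}.
\end{equation}
Given $\calF_j$ and the family sizes in generation $j + 1$, the variables $S_{j + 1}(p)$ are independent, and the mean of each is a non-decreasing function of $\nu_{j + 1}(p)$ alone.
Multinomial vectors are negatively associated \cite{JP83}, so the mean of a product of non-negative, non-decreasing functions of distinct coordinates is at most the product of the means.
Together with \eqref{eq:S}, this shows that
\begin{equation*}
\mathbf{1}_{E_j} \prod_p \big( 1 + \eps (1 + 1 / N)^{k - j} S_j(p) \big), \qquad 0 \leq j \leq k,
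\end{equation*}
is a supermartingale.
Its initial value is at most $\exp(\eps e^{\eps} W)$ because $k \leq \eps N$.

Given $\calF_k$, the families meet the sample independently, and family $p$ does so with probability $1 - (1 - q)^{\nu_k(p)}$.
On $E_k$ this probability is at most $S_k(p)$.
Family $r$ contributes at most one to $A_k$, and hence $\bbE[(1 + \eps)^{A_k - 1} \mathbf{1}_{E_k}] \leq \exp(\eps e^{\eps} W)$.
By Markov's inequality,
\begin{equation}\label{eq:part1}
\bbP\bigg( E_k \cap \bigg\{ A_k > 1 + \frac{\eps e^{\eps} W + t}{\log(1 + \eps)} \bigg\} \bigg) \leq e^{-t}.
\end{equation}

\textbf{Part 2.} Let $a := \eps e^{\eps} < 1/4$. We show next that
\begin{equation}\label{eq:part2}
\text{if } \bbP(E_k) > e^{-t}, \text{ then } W \leq \frac{e^{\eps}}{1 - 2 a} N u_k + \frac{t}{\eps}.
\end{equation}
Together with \eqref{eq:part1}, this implies \eqref{eq:tube}.

On $E_j$, define
\begin{equation*}
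U_j := -\sum_i \log\big( 1 - \eps \rho_j v_j(X_j(i)) \big), \qquad V_j := \eps \rho_j \sum_i w_j(X_j(i)),
\end{equation*}
the latter for $j < k$.
Summing \eqref{eq:one_child} over $p \neq r$ gives $\bbE[e^{-U_{j + 1}} \mid \calF_j] = (1 - V_j / N)^N \leq e^{-V_j}$ on $E_{j + 1}$.
Thus
\begin{equation*}
\mathbf{1}_{E_j} \exp\Big( U_0 - U_j + \sum_{l < j} (V_l - U_l) \Big), \qquad 0 \leq j \leq k,
\end{equation*}
is a non-negative supermartingale started from one.
If $\bbP(E_k) > e^{-t}$, then by the maximal inequality there is an outcome in $E_k$ on which it never exceeds $e^t$.
We fix such an outcome, so that
\begin{equation}\label{eq:B}
B_j := \frac{1}{N} \Big( U_0 - t + \sum_{l < j} (V_l - U_l) \Big) \leq \frac{U_j}{N} \quad \text{for all } j \leq k.
\end{equation}
Since $U_0 \geq \eps W$, there is nothing to prove if $B_0 \leq 0$, and we assume that $B_0 > 0$.

We use the functions
\begin{equation}\label{eq:FH}
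F_a(y) := -a \log\Big( 1 - \frac{1 - e^{-y}}{a} \Big), \qquad H(x) := \frac{1}{1 - e^{-1 / x}},
\end{equation}
whose properties are collected in Lemma \ref{lem:elementary}.
If an individual contributes $y$ to $U_j$, then it contributes $F_{\eps \rho_j}(y) \geq F_a(y)$ to $V_j$.
There are at most $N$ contributions, and $F_a$ is convex with $F_a(0) = 0$, so $V_j \geq N F_a(U_j / N)$ by Jensen's inequality.
The function $F_a(y) - y$ is non-negative and non-decreasing.
Hence every $B_j$ is positive and, by \eqref{eq:B},
\begin{equation*}
B_{j + 1} - B_j \geq F_a(U_j / N) - U_j / N \geq F_a(B_j) - B_j.
\end{equation*}
By Lemma \ref{lem:elementary}(iii), it follows that
\begin{equation*}
a / B_j \geq H(a / B_{j + 1}) - a \quad \text{for } j < k.
\end{equation*}
At the final time, \eqref{eq:B} gives $1 - e^{-B_k} \leq a q$, and so $a / B_k \geq 1 / q - a$ by Lemma \ref{lem:elementary}(ii).
The function $H$ is increasing and 1-Lipschitz, and $H(1 / u_l) = 1 / u_{l + 1}$.
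By backward induction and \eqref{eq:u_bounds},
\begin{equation*}
\frac{a}{B_0} \geq \frac{1}{u_k} - (k + 1) a \geq \frac{1 - 2 a}{u_k}.
\end{equation*}
Therefore $\eps W \leq U_0 = N B_0 + t \leq a N u_k / (1 - 2 a) + t$, which is \eqref{eq:part2}.

\textbf{Part 3.} We now show that few choices of $r$ and $z$ are needed.

Let $\Omega_0$ be the event that, for every $j < k$, no family holding less than a fraction $N^{-6}$ of the total fitness in generation $j$ has a child.
A union bound over generations, families and children gives $\bbP(\Omega_0^c) \leq k N^{-4} \leq N^{-3}$.

Let $\delta := N^{-4}$, and obtain $\log z_j$ by rounding $\log Z_j$ down to a multiple of $\delta$.
Let $r$ be any founder with a descendant in generation $k$.
On $\Omega_0$, the total fitness in each generation $j < k$ lies between $G_j(r)$ and $N^6 G_j(r)$.
Thus $\log(z_{j + 1} / z_j)$ is a multiple of $\delta$ in the interval
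\begin{equation*}
\big[ \log(G_j(r) / N) - \delta, \; \log(G_j(r) / N) + 6 \log N + \delta \big].
\end{equation*}
Let $d_j$ be its rank among the multiples of $\delta$, counted upwards from the left endpoint.
For large $N$ we have $d_j \in [N^5]$.

Call an element of $[N] \times [N]^k \times [N^5]^k$ a \emph{code}, and read it as a proposed value of
\begin{equation*}
\big( r; \; \nu_1(r), \ldots, \nu_k(r); \; d_0, \ldots, d_{k - 1} \big).
\end{equation*}
By \eqref{eq:private}, each code determines a sequence $z$ as a function of $\xi^r$ alone.
Say that the code is \emph{correct} if family $r$ has the proposed sizes and $1 \leq Z_j / z_j \leq e^{\delta}$ for all $j \leq k$.
We have shown that
\begin{equation}\label{eq:codes}
\text{there are at most } N^{7 k} \text{ codes, and on } \Omega_0 \text{ at least one of them is correct.}
\end{equation}

\textbf{Part 4.} Finally we take union bounds over codes and lags.

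Let $k_0 := \lfloor \sqrt{N / \log N} \rfloor$.
For $1 \leq k \leq k_0$, apply \eqref{eq:tube} to every code with
\begin{equation*}
\eps = \frac{k}{8} \sqrt{\frac{\log N}{N}}, \qquad t = 10 k \log N.
\end{equation*}
For large $N$ we have $\delta \leq \eps \leq 1/8$ and $k \leq \eps N$.
By \eqref{eq:u_bounds}, both $\eps N u_k$ and $t / \eps$ are $O(\sqrt{N \log N})$.
Hence \eqref{eq:codes} gives
\begin{equation*}
\bbP\big( A_k > N u_k + C \sqrt{N \log N} \big) \leq N^{-3} + N^{7 k} e^{-t} \leq 2 N^{-3}.
\end{equation*}
The sum of these probabilities over $k \leq k_0$ is at most $N^{-2}$.
The remaining lags are covered because $A_k \leq A_{k_0}$ for $k > k_0$, and $N u_{k_0} = O(\sqrt{N \log N})$.
\end{proof}

\section{Refinements and a matching example}

In this section we give two further applications of the method, and then show that Theorem \ref{thm:main} is optimal up to logarithmic factors.
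The three theorems are proved in Appendix \ref{app:proofs}.

\subsection{Bounded fitness ratios}

When fitnesses vary little, $Z_j$ moves slowly and has a shorter description.

\begin{thm}\label{thm:bounded}
Suppose that $g_j(x) \leq e^s g_j(x')$ for some $s \geq 0$, all $j$ and all $x, x' \in \calX$.
Then for arbitrary mutation kernels, every $k \leq T$ and every $\eps \in (0, 1]$,
\begin{equation*}
\bbE[A_k] \leq (1 + \eps) N u_k + \frac{C}{\eps} \sqrt{1 + N s}.
\end{equation*}
\end{thm}

For fixed $s$ and $q = 1$, this extends the asymptotic neutral bound to all $k = o(\sqrt N)$.
Under the weak selection scaling $s = \sigma / N$, the expected number of ancestors $\lceil N t \rceil$ generations back is at most
\begin{equation*}
(1 + \eps) \frac{2}{t} + \frac{C}{\eps} \sqrt{1 + \sigma},
\end{equation*}
whatever the number of alleles and the mutation rates.
The term $2 / t$ is the speed at which the Kingman coalescent comes down from infinity.
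This covers the slow mutation regime of the ancestral selection graph, which is outside the scope of \cite{KJJS24}.

\subsection{Shapes of family trees}

Codes can also be used to describe the trees themselves.
Take $T = k$, and let $\tau_p$ be the unordered tree formed by founder $p$ and its descendants up to generation $k$, marked with their types.
For a positive sequence $\lambda = (\lambda_0, \ldots, \lambda_{k - 1})$, let $P_x^{\lambda}$ be the law of the corresponding tree for a branching process started from one individual of type $x$.
In this process an individual of type $y$ in generation $j$ has a Poisson number of children with mean $\lambda_j g_j(y)$, and their types are independent with law $M_j(y, \cdot)$.
Let $\Lambda_j := Z_j / Z_{j + 1}$ be the reciprocal of the realised mean fitness.

\begin{thm}\label{thm:trees}
For any model, any $k \geq 1$ and any fixed measurable function $f$ from marked trees to $[0, 1]$, define the random variable $\mu := \sum_{p = 1}^N \int f \, \mathrm{d}P_{X_0(p)}^{\Lambda}$.
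Then, with probability at least $1 - N^{-2}$,
\begin{equation*}
\bigg| \sum_{p = 1}^N f(\tau_p) - \mu \bigg| \leq C \big( \sqrt{\mu k \log N} + k \log N \big).
\end{equation*}
\end{thm}

Thus any count of families whose predicted value is much larger than $k \log N$ can be computed as though the families were independent given the mean fitnesses.
Examples include the number of surviving families, and the number with a given size or shape.
For such counts this serves as a substitute for the random assignment condition, and it remains valid when fitness is inherited.

\subsection{Sharpness of the square root}

\begin{thm}\label{thm:sharp}
Let $q = 1$.
For all sufficiently large $N$ and every $k \geq \sqrt N$, there is a time-inhomogeneous model with finitely many types, depending on $N$ and $k$, such that with $T = k$,
\begin{equation*}
\bbP\bigg( A_k \geq \bigg\lfloor \frac{(N^2 / k)^{1/3}}{(\log N)^{10}} \bigg\rfloor \bigg) \geq 1 - \frac{C}{\log N}.
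\end{equation*}
\end{thm}

The model has many inherited colours, which are tested one at a time.
In its test a colour sets aside a small reserve, which is later multiplied and returned to it as a bonus.
The reserve occasionally produces decoys, which flood the population for one generation and thereby destroy the reserve.
A common colour is more likely to produce decoys than a rare one, and so is less likely to receive its bonus.
This holds the colours near equal frequencies.
A reserve which survives a flood becomes large, and sets off a deeper one.
Deep floods therefore occur only when they are needed, and add little genetic drift on average.

\begin{cor}\label{cor:threshold}
Let $q = 1$.
Write $\bar A_k$ for the supremum of $\bbE[A_k]$ over all models with $N$ individuals, and $\bar A_k^0$ for the value of $\bbE[A_k]$ in a neutral model.
For large $N$,
\begin{equation*}
\frac{\sqrt N}{2 (\log N)^{16}} \leq \sup_k \big( \bar A_k - \bar A_k^0 \big) \leq C \sqrt{N \log N}.
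\end{equation*}
As $N \to \infty$, the ratio $\bar A_k / \bar A_k^0$ tends to one if $k = o(\sqrt{N / \log N})$, and to infinity if $\sqrt N (\log N)^{16} \leq k \leq N$.
\end{cor}

\begin{proof}
By \eqref{eq:neutral} and Theorem \ref{thm:bounded} with $s = 0$, we have $N u_k \leq \bar A_k^0 \leq 2 N u_k + C$.
Also $1 / (k + 1) \leq u_k \leq 2 / k$ by \eqref{eq:u_bounds}.
The upper bound and the first limit now follow from Theorem \ref{thm:main}.
For $\sqrt N \leq k \leq N$, Theorem \ref{thm:sharp} gives $\bar A_k \geq (1 - o(1)) (N^2 / k)^{1/3} (\log N)^{-10}$.
This gives the second limit, and the choice $k = \lceil \sqrt N (\log N)^{18} \rceil$ gives the lower bound.
\end{proof}

\begin{rem}
The fitness ratios in Theorem \ref{thm:sharp} grow with $N$, so it does not show that the term $\sqrt{1 + N s}$ in Theorem \ref{thm:bounded} is optimal.
Nor do we claim that $(N^2 / k)^{1/3}$ is the correct order of $\bar A_k$ for lags far beyond $\sqrt N$.
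We have not tried to optimise the powers of $\log N$.
\end{rem}

\appendix
\section{Proofs of the refinements and the example}\label{app:proofs}

\subsection{Bounded fitness ratios}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
It suffices to treat $s > 0$, and to prove the bound for $\eps \leq 1/8$ with $1 + C \eps$ in place of $1 + \eps$.
Multiplying $g_j$ by a constant does not change the population, so we may assume that $1 \leq g_j \leq e^s$.
The increments of $\log Z_j$ then lie in $[0, s]$.

Let $1 \leq k \leq \eps N$, shift time so that $T = k$, and put $b := \max\{1, \lfloor \eps / (2 s) \rfloor\}$.
Obtain $\log z_j$ by rounding $\log Z_{b \lfloor j / b \rfloor}$ down to a multiple of $\eps / 2$.
Then
\begin{equation*}
0 \leq \log(Z_j / z_j) \leq \eps / 2 + (b - 1) s \leq \eps.
\end{equation*}
The sequence $z$ changes only at multiples of $b$.
With $x := 2 b s / \eps \geq 1/2$, it has at most $\lceil x \rceil + 1 \leq e^{2 x}$ possible increments at each of those times.
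So it belongs to a deterministic set of at most $e^{4 k s / \eps}$ sequences.
Apply \eqref{eq:tube} to each of them, with any fixed $r$ and with $t + 4 k s / \eps$ in place of $t$.
Summing over sequences and integrating over $t \geq 1$ gives
\begin{equation*}
\bbE[A_k] \leq (1 + C \eps) N u_k + C / \eps + C k s / \eps^2.
\end{equation*}
This also holds for $k = 0$, and proves the claim for $k \leq k_1 := \lfloor \eps N / \sqrt{1 + N s} \rfloor$.
For $k > k_1$, use $A_k \leq A_{k_1}$ and $N u_{k_1} \leq 2 N / (k_1 + 2) \leq 2 \sqrt{1 + N s} / \eps$.
\end{proof}

\subsection{Shapes of family trees}

\begin{proof}[Proof of Theorem \ref{thm:trees}]
We may assume that $N$ is large and that $k \leq N$, since otherwise the claim is trivial.
Fix a code as in Part 3 of the proof of Theorem \ref{thm:main}, with founder $r$ and sequence $z$, and condition on $X_0$ and $\xi^r$.
Put $\lambda_j := e^{\delta} z_j / z_{j + 1}$.
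When the code is correct we have
\begin{equation}\label{eq:lambda}
e^{-2 \delta} \lambda_j \leq \Lambda_j \leq \lambda_j,
\end{equation}
and hence $\lambda_j \sum_{p = 1}^N G_j(p) = N \lambda_j / \Lambda_j \in [N, N + 1]$.

The multinomial law of $(\nu_{j + 1}(p))_p$ is that of independent Poisson variables with means $\lambda_j G_j(p)$, conditioned to sum to $N$.
A Poisson variable with mean in $[N, N + 1]$ equals $N$ with probability at least $1 / N$.
Multiply the transition probabilities over $j < k$, and bound the Poisson factors for the prescribed sizes of family $r$ by one.
For every measurable set $\mathcal{B}$ this yields
\begin{equation}\label{eq:domination}
\bbP\big( \text{the code is correct and } (\tau_p)_{p \neq r} \in \mathcal{B} \big) \leq N^k P(\mathcal{B}), \qquad P := \bigotimes_{p \neq r} P_{X_0(p)}^{\lambda}.
\end{equation}

Let $t := 12 k \log N$, and let $\mu'$ be the mean of $\sum_{p \neq r} f(\tau_p)$ under $P$.
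Call a tree \emph{wide} if some generation in it has more than $N$ members, and let $\omega$ be the expected number of wide trees under $P$.
Under $P$, Bernstein's inequality shows that
\begin{equation}\label{eq:bernstein}
\Big| \sum_{p \neq r} f(\tau_p) - \mu' \Big| \leq \sqrt{2 \mu' t} + t
\end{equation}
fails with probability at most $2 e^{-t}$.
Moreover, the $P$-probability that no tree is wide is at most $e^{-\omega}$, whereas no tree in the actual population is wide.
By \eqref{eq:codes} and \eqref{eq:domination}, outside an event of probability $N^{-3} + 3 N^{8 k} e^{-t} \leq N^{-2}$ there is a correct code for which \eqref{eq:bernstein} holds and $\omega \leq t$.

It remains to compare $\mu'$ with $\mu$.
For a fixed value of $\Lambda$ satisfying \eqref{eq:lambda}, a tree with law $P_x^{\Lambda}$ is obtained from one with law $P_x^{\lambda}$ by thinning.
Each individual of generation $j + 1$ is deleted, together with its descendants, with probability $1 - \Lambda_j / \lambda_j \leq 2 \delta$.
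A tree which is not wide is changed with probability at most $2 \delta k N \leq 2 N^{-2}$.
Allowing one more for family $r$, we find $|\mu - \mu'| \leq \omega + 2 \leq t + 2$, and the claim follows from \eqref{eq:bernstein}.
\end{proof}

\subsection{Sharpness of the square root}

Put $L := \log N$, $m := \lfloor (N^2 / k)^{1/3} L^{-10} \rfloor$ and $n := N / m$.
We may assume that $m \geq 2$.
Since $k \geq \sqrt N$, we have $m^2 \leq N L^{-20}$, and in particular $\sqrt N \leq n \leq N / 2$.

The types are the colours $1, \ldots, m$, a reserve type $\sfr$ and a decoy type $\sfd$.
Initially each colour has $\lfloor n \rfloor$ or $\lceil n \rceil$ individuals, and the other two types are absent.
We specify each generation by the matrix $Q(x, y) := g(x) M(x, \{y\})$, which determines $g$ and $M$.
Let
\begin{equation*}
J := \lceil \log_2 N \rceil, \qquad K_j := 2^j L^9, \qquad \alpha_0 := L^{-6}, \qquad \alpha_j := L^2 / K_j \text{ for } j \geq 1.
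\end{equation*}
A \emph{test} of colour $c$ consists of an opening generation, then stages $j = 0, \ldots, J$ of three generations each, and then a closing generation.
In each generation $Q$ is the identity matrix apart from the following entries.
\begin{center}
\begin{tabular}{ll}
\hline
opening & $Q(c, \sfr) = L^6 / n$ \\
stage $j$, seeding & $Q(\sfr, \sfd) = \alpha_j$ \\
stage $j$, flooding & $Q(\sfd, \sfd) = N K_j$ \\
stage $j$, clearing & $Q(\sfd, \sfd) = 0$ \\
closing & $Q(\sfr, \sfr) = 0$ and $Q(\sfr, c) = n / L^8$ \\
\hline
\end{tabular}
\end{center}
A stage is \emph{triggered} if its seeding generation produces at least one decoy.
A \emph{round} consists of one test of each colour, followed by $\lceil n / L^9 \rceil$ generations in which $Q$ is the identity.
No reserves or decoys remain at the end of a test, so every individual of colour $c$ descends from a founder of colour $c$.

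Decoys have fitness zero at clearing, which our definition of a model does not allow.
This is harmless.
The events we construct consist of finitely many histories, in each of which the total fitness is always positive.
Their probabilities therefore change arbitrarily little when the zero is replaced by a sufficiently small positive number.

\begin{lem}\label{lem:round}
Suppose that a round starts with $n x_c$ individuals of each colour $c$, where $e^{-1} \leq x_c \leq e$.
Let $I_c$ be the indicator that no stage in the test of colour $c$ is triggered.
There is an event, called success, whose complement has probability $O(L^{18} m^2 / N)$, and on which the final numbers $n x_c'$ are positive and satisfy
\begin{equation}\label{eq:round}
\log \frac{x_c'}{x_{c'}'} = \log \frac{x_c}{x_{c'}} + \frac{I_c - I_{c'}}{L^2} + O(L^{-3}) \quad \text{for all } c, c'.
\end{equation}
Furthermore $\bbP(I_c = 1, \text{ success}) = e^{-x_c} + o(1)$, uniformly in $c$, $m$ and the initial state.
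\end{lem}

\begin{proof}
Count generations, and define $Z_i$, from the start of the round.
The \emph{mass} $Y_i(x)$ of type $x$ is $Z_i$ times its number of individuals in generation $i$.
Writing $Y_i$ as a row vector, we have
\begin{equation}\label{eq:mass}
Z_{i + 1} = \frac{1}{N} \sum_x (Y_i Q_i)(x).
\end{equation}
Given the past, the number of individuals of type $x$ in generation $i + 1$ is binomial with mean $(Y_i Q_i)(x) / Z_{i + 1}$, so $Y_{i + 1}$ has conditional mean $Y_i Q_i$.
In particular, the reserve mass is a martingale between the opening and closing of a test.
The mass of colour $c$ equals $n x_c + D_i(c)$ for a martingale $D_i(c)$ started from zero, plus a bonus once its test has closed.
The bonus is $n / L^8$ times the reserve mass just before closing.

We stop the round, and say that it fails, as soon as one of the following occurs.
\begin{enumerate}
\item[(F1)] The sum of $Z_i$ over the generations belonging to tests exceeds $n / L^9$. Since $Z_{i + 1}$ is known in generation $i$, we stop before drawing the generation responsible.
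\item[(F2)] For some colour, $|D_i(c)| > n / L^3$.
\item[(F3)] The reserve mass exceeds $n$.
\item[(F4)] The number of reserves or of decoys in some generation has conditional mean $\beta \geq L^2 / 16$, and differs from it by more than $L \sqrt{\beta} / 8$. Note that $L \sqrt{\beta} / 8 \leq \beta / 2$.
\end{enumerate}
The round succeeds if it does not fail.

We first describe the round up to failure, showing by induction over tests that every bonus is $O(n / L^2)$.
Suppose that this holds for the earlier tests, and consider the test of colour $c$ before its closing.
By (F2) the colours have total mass $N (1 + O(L^{-2}))$.
By \eqref{eq:mass} and (F3), we then have $Z_{i + 1} \in [1/2, 2]$ except in the flooding generation of a triggered stage $j$, where
\begin{equation}\label{eq:flood}
K_j / 2 \leq K_j Y_i(\sfd) \leq Z_{i + 1} \leq 2 + K_j Y_i(\sfd).
\end{equation}

As long as no stage has been triggered, the number of reserves has conditional mean of order $L^6$.
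By (F4), the reserve mass changes by a factor $1 + O(L^{-2})$ in each of $O(L)$ generations, and so it remains equal to $L^6 x_c (1 + O(1 / L))$.
If no stage is ever triggered, the bonus is therefore $n x_c L^{-2} (1 + O(1 / L))$.

Suppose instead that a stage $j < J$ is triggered and that at least one reserve is present in its flooding generation.
By \eqref{eq:flood}, the reserve mass is then at least $K_j / 2$.
By (F4), it is at least $K_j / 4$ after clearing.
The mean number of decoys at the next seeding is thus at least $\alpha_{j + 1} K_j / 8 = L^2 / 16$, and stage $j + 1$ is triggered by (F4).
Triggering stage $J$ would cause (F1), because $K_J \geq N$.
So unless the round fails, a test with a triggered stage loses all of its reserves, and its bonus is zero.

This completes the induction, and shows that $Z_i \in [1/2, 2]$ at closings and after the tests as well.
On success, the final mass of colour $c$ is $n x_c (1 + I_c L^{-2} + O(L^{-3}))$, which gives \eqref{eq:round}.

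Next we bound the probability that each kind of failure is the first to occur.
By the Chernoff bound, (F4) has probability at most $2 e^{-L^2 / 192}$ for each of two types in each of $O(m L)$ generations.
The reserve mass has mean at most $3 L^6$ at opening, so by the maximal inequality (F3) has probability at most $3 m L^6 / n$.

For (F1), the decoy mass after seeding in stage $j$ has mean at most $3 \alpha_j L^6$, where it is counted as zero if the round has been stopped.
By \eqref{eq:flood}, the expected contribution of one test to the sum in (F1), including a term which causes the stop, is at most
\begin{equation*}
2 (3 J + 5) + 3 L^6 \sum_{j = 0}^J \alpha_j K_j = O(L^9).
\end{equation*}
By Markov's inequality, (F1) has probability $O(m L^{18} / n)$.

For (F2), put $\theta := L^5 / n$.
In every generation drawn before stopping we have $\theta Z_{i + 1} \leq 1$ and $(Y_i Q_i)(c) \leq 3 n$.
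A binomial variable $B$ with mean $\beta$ satisfies $\bbE[e^{h (B - \beta)}] \leq e^{\beta h^2}$ for $|h| \leq 1$, and hence
\begin{equation*}
\bbE\big[ e^{\pm \theta (D_{i + 1}(c) - D_i(c))} \mid \calF_i \big] \leq \exp( 3 n \theta^2 Z_{i + 1} ).
\end{equation*}
The sum of $Z_{i + 1}$ over those generations is at most $n / L^9 + 2 \lceil n / L^9 \rceil \leq 5 n / L^9$.
The maximal inequality for the resulting exponential supermartingales bounds the probability of (F2) by $2 m \exp(15 L - L^2)$.
Altogether, the probability of failure is $O(m L^{18} / n) = O(L^{18} m^2 / N)$, which is $O(L^{-2})$.

Finally, suppose that there has been no failure before the seeding in stage 0 of the test of $c$.
Then $Z_{i + 1} = 1 + o(1)$ for that generation, and the number of decoys is binomial with $N$ trials and mean $x_c + o(1)$.
It is zero with probability $e^{-x_c} + o(1)$.
The probability that a later stage is the first to be triggered, before any failure, is $O(L^6 \sum_{j \geq 1} \alpha_j) = O(1 / L)$.
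This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Run $R := \lfloor N / (m^2 L^{19}) \rfloor \geq 1$ rounds.
Together they last at least
\begin{equation*}
\frac{R n}{L^9} \geq \frac{N^2}{2 m^3 L^{28}} \geq k
\end{equation*}
generations.
If every colour is present at the end, then at least $m$ founders have descendants in generation $k$.

For each ordered pair of colours, observe $\zeta := \log(x_c / x_{c'})$ between rounds.
Stop when some pair has $\zeta > 1$, or when a round fails, in which case we leave every $\zeta$ unchanged by that round.
The $x_c$ average to one, so until we stop they lie in $[e^{-1}, e]$ and Lemma \ref{lem:round} applies.
The probability of stopping through a failed round is $O(R L^{18} m^2 / N) = O(1 / L)$.

For large $N$, the increments of $\zeta$ are bounded by $2 L^{-2}$ in absolute value, and have conditional mean
\begin{equation*}
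L^{-2} \big( e^{-x_c} - e^{-x_{c'}} + o(1) \big).
\end{equation*}
When $\zeta \geq 1/2$, the bracket is bounded above by a negative absolute constant.
Hence there is an absolute constant $\eta > 0$ such that $\exp(\eta L^2 \zeta)$ is a supermartingale while $\zeta \geq 1/2$.
Initially $\zeta = o(1)$, so every excursion above $1/2$ starts from at most $1/2 + 2 L^{-2}$, and passes one with probability at most $e^{-\eta L^2 / 3}$.
There are at most $m^2 R \leq N$ excursions in total.
Thus all $R$ rounds succeed with probability $1 - O(1 / L)$, and on that event every colour survives.
\end{proof}

\section{A technical lemma}\label{app:lemmas}

\begin{lem}\label{lem:elementary}
Let $F_a$ and $H$ be as in \eqref{eq:FH}.
\begin{enumerate}
\item[(i)] For $0 \leq y \leq N$, we have $1 - (1 - y / N)^N \leq (1 + 1 / N)(1 - e^{-y})$.
\item[(ii)] On $(0, \infty)$, the function $H$ is increasing and 1-Lipschitz, and $x + 1/2 \leq H(x) \leq x + 1$.
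\item[(iii)] Let $0 < a < 1$. On $[0, -\log(1 - a))$, the function $F_a$ is convex, and $F_a(y) - y$ is non-negative and non-decreasing. For fixed $y$, the value $F_a(y)$ is non-increasing in $a$. If $y > 0$ and $F_a(y) \leq x$, then $a / y \geq H(a / x) - a$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), we have $e^y (1 - y / N)^N \geq (1 - y^2 / N^2)^N \geq 1 - y^2 / N$.
Hence the left-hand side of (i) is at most $1 - e^{-y} + y^2 e^{-y} / N$, and it remains to use $y^2 \leq e^y - 1$.

For (ii), put $h = 1 / (2 x)$.
Then $H(x) = (1 + \coth h) / 2$ and $H'(x) = (h / \sinh h)^2 \in (0, 1]$.
The two bounds follow from $1 / h \leq \coth h \leq 1 + 1 / h$.

For (iii), put $v = (1 - e^{-y}) / a$.
Then $F_a(0) = 0$ and $F_a'(y) = (1 - a v) / (1 - v)$, which is at least one and increases with $y$.
Monotonicity in $a$ is clear from the series $F_a(y) = \sum_{l \geq 1} (1 - e^{-y})^l a^{1 - l} / l$.
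Finally, $F_a(y) \leq x$ is equivalent to $H(a / x) \leq a H(1 / y)$, and the right-hand side is at most $a / y + a$ by (ii).
\end{proof}

\end{document}
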